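# Resistance to Collusion in Strategic Argumentation under General Semantics and Higher Standards

Claude

*Autonomous unpublished manuscript*

## Abstract

Maher (2020) found that, under the grounded and stable semantics, an audit requiring minimal moves makes collusion harder than honest play, provided the relevant complexity classes differ. We extend this result to every semantics determined by the order structure of the complete extensions, and to every non-trivial aim based on counting extensions. The extension covers every audit standard that requires at least minimality and never denies a player all her winning moves. Disguising collusion is then hard for NP relative to the audited players' problem of finding a move, even on games where honest play takes polynomial time. The bound is exact whenever the standard can be followed and checked in polynomial time with that oracle. We identify the resulting classes for seven aims under ten semantics, including stage, stage2 and CF2. Finally, for grounded acceptance, we determine how far such standards can go beyond minimality if they must ignore disconnected arguments.

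## 1 Introduction

In strategic argumentation two agents hold private arguments and disclose them in alternation. Each disclosure must turn the dispute in favour of the agent who makes it. Agents who act for clients may secretly agree on a winner, and must then produce a record of play that an auditor will accept. The game *resists* such collusion if producing that record is computationally harder than playing honestly.

This notion is due to Maher [2016a], who adapted it from work on the manipulation of elections [Bartholdi et al., 1989]. It is developed further in [Maher, 2016b] and surveyed in [Governatori et al., 2021]. The closest work to ours is [Maher, 2020], where the auditor also demands that moves contain no superfluous arguments. Its main result, Theorem 7, is that this *minimality standard* gives resistance to collusion for seven aims under the grounded and stable semantics. That paper asks whether minimality can be strengthened, for instance by excluding self-inflicted injury, and what this would do to resistance.

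**Example 1.** Arguments $a$ and $b$ are public, $b$ attacks $a$, and the proponent $P$ wants $a$ accepted. She holds $c$ and $c'$, which both attack $b$. Her opponent $O$ holds $e$, which attacks $a$, and $d$, which attacks $c$ and $e$. After $P$ plays $c$, the move $e$ wins for $O$. A colluding $O$ plays $d$ instead. Then $P$ plays $c'$ and wins, because $d$ has disabled $e$. Every move in this play is minimal.

A stricter audit could catch this play. But it would also shrink the space that colluders must search, so it might weaken resistance. We show that it cannot do so unless it sometimes deprives an honest player of a win. Our results are as follows.

- Theorem 5 treats all *structural* semantics, all non-trivial aims, and all *justified* standards at least as strict as minimality. These terms are defined below. Collusion is hard for NP relative to the audited players' problem of finding a move. It is complete for that class when the standard is no more expensive to follow and check than minimality. Hardness holds already on games where honest play needs only polynomial time.
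- Theorem 6 gives the exact classes when both players are audited, for Maher's seven aims under ten semantics. Resistance follows in each case if the corresponding deterministic and nondeterministic classes differ.
- Theorem 7 concerns grounded acceptance. It gives a justified standard that is strictly higher than minimality and excludes the collusion in Example 1. Up to ties, no justified standard that ignores disconnected arguments is higher.

The proofs do not depend on the complexity tables of [Maher, 2020], which appear there without proofs.

## 2 Background

### 2.1 Abstract Argumentation

A *framework* is a finite set of arguments with an attack relation $\gg$ [Dung, 1995]. A conflict-free set $E$ *accepts* its members, *rejects* the arguments it attacks, and leaves the others *undecided*. Its *range* consists of the accepted and rejected arguments. It *defends* an argument if it rejects all attackers of that argument, and it is *complete* if its members are exactly the arguments it defends.

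We use the equivalent description by labellings [Caminada, 2006]. Complete extensions correspond to the labellings in which an argument is accepted iff all its attackers are rejected, and is rejected iff some attacker is accepted.

A semantics selects a set of extensions in each framework. The following semantics select complete extensions.

- *Complete*: all of them.
- *Grounded*: the least one, obtained by iterating defence from $\emptyset$.
- *Preferred*: the maximal ones.
- *Stable*: those that leave nothing undecided.
- *Semi-stable*: those of maximal range.
- *Ideal* and *eager*: the greatest one contained in all preferred extensions, or in all semi-stable extensions, respectively.

Call a bijection between the complete extensions of two frameworks a *similarity* if it preserves, in both directions, inclusion of extensions, inclusion of their undecided sets, and stability. A semantics is **structural** if it selects only complete extensions and every similarity carries selected extensions to selected extensions. The seven semantics above are structural, directly from their definitions.

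Three further semantics will be used. The *stage* extensions are the conflict-free sets of maximal range. In a strongly connected framework, the *CF2* extensions [Baroni et al., 2005] are the maximal conflict-free sets, and the *stage2* extensions [Dvořák and Gaggl, 2016] are the stage extensions. In other frameworks these two semantics are defined recursively. A set $E$ is an extension iff, for each strongly connected component $K$, the set $E\cap K$ is an extension of what remains of $K$ after deleting the arguments attacked by $E\setminus K$.

### 2.2 Computational Complexity

Hardness refers to polynomial-time many-one reductions. We use the classes $\Sigma^p_k,\Pi^p_k,\Delta^p_k$ of the polynomial hierarchy, and two facts about the counting class $\mathrm{PP}$.

- $\mathrm{PP}^{\mathrm{NP}}\subseteq \mathrm{P}^{\mathrm{PP}}$ [Toda, 1991].
- Every language in $\mathrm{NP}^{\mathrm{PP}}$ is obtained from a language in $\mathrm{PP}$ by a polynomially bounded existential quantifier [Torán, 1991].

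We also use three facts about argumentation.

- Acceptance in all preferred extensions is $\Pi^p_2$-complete [Dunne and Bench-Capon, 2002].
- Acceptance in the ideal extension is coNP-hard and lies in $\Delta^p_2$ [Dunne, 2009].
- Acceptance in the eager extension is $\Pi^p_2$-complete [Dunne et al., 2013].

Boolean circuits may output strings, with a fixed padding convention. An input to a circuit is identified with its set of true variables.

## 3 Strategic Argumentation

We use the game of [Maher, 2016a; 2020]. A *split framework* divides its arguments into a common *pool* and two private *hands*, held by $P$ and $O$. The pool contains a *focal* argument $a$.

An *aim* is any condition on the numbers of extensions that accept $a$, reject $a$, and leave $a$ undecided. Maher's seven aims are the following.

- *Existential*: some extension accepts $a$.
- *Universal*: every extension accepts $a$.
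- *Unrejected*: no extension rejects $a$.
- *Uncontested*: both Existential and Unrejected hold.
- *Plurality*: accepting extensions outnumber rejecting ones.
- *Majority*: accepting extensions outnumber all the others.
- *Supermajority*: accepting extensions are at least twice as numerous as all the others.

The last three are the *counting* aims.

Fix a semantics and an aim. A framework *favours* $P$ if the aim holds, and favours $O$ otherwise. The aim is *non-trivial* if each player is favoured by some framework.

The players alternate, starting with $P$. A move transfers a subset of the mover's hand to the pool. It must be *effective*, meaning that the new pool favours the mover. A player without an effective move loses. Only the first move can be empty, so every play is finite. An effective move is *minimal* if no proper subset of it is effective, and *winning* if the mover can force a win after it.

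**The Desired Outcome Problem $DO_Q$ for a player $Q$**

**Instance** A pool and a hand for $Q$, with their attacks.

**Question** Does $Q$ have an effective move?

As in [Maher, 2020], the cost of *honest play* is the cost of finding an allowed move at each turn, or recognising that there is none. We write $AV$ for the aim verification problem, that is, the set of frameworks that favour $P$.

## 4 Corruption and Audit

### 4.1 Standards

The mover's *view* consists of the pool, her hand, and the attacks among these arguments. A **standard** assigns to each mover and view a set of *permitted* moves. Throughout the paper, permitted moves are required to be minimal. Thus minimality, which permits all minimal moves, is the lowest standard.

Maher requires that a standard should not harm honest players. We use a weak form of this requirement. A standard is **justified** if, whatever the other player's hand, a player who has a winning move also has a permitted winning move. We do not assume that a justified standard is computable.

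A standard is **affordable** if, for each player $Q$, two tasks can be done in polynomial time with a $DO_Q$ oracle: testing whether a move is permitted, and finding a permitted move when there is one.

Minimality is affordable. To find a minimal move, discard arguments from the hand one at a time, as long as an effective move remains. To test an effective move $M$, ask for each $u\in M$ whether $M\setminus\{u\}$ contains an effective move.

Minimality is also justified. This is essentially Theorem 5 of [Maher, 2020], and is the case $H=J=\emptyset$ of the next lemma. We need the general case in Section 6.

**Lemma 2.** *Let $Q$ be the mover. Let $H$ be part of her hand and $J$ part of the other hand. Suppose that, whenever a superset $Z$ of the current pool is disjoint from $J$ and favours $Q$, adding any members of $H\cup J$ to $Z$ gives a pool that still favours $Q$. If $M'$ is winning, $M$ is effective, and $M\setminus H\subseteq M'$, then $M$ is winning.*

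**Proof.** Let $R$ be the other player. After playing $M$, player $Q$ follows an imaginary game in which she played $M'$. At each turn of $R$, the real pool $X$ and the imaginary pool $Y$ will satisfy these conditions:

- $Y$ is disjoint from $J$ and favours $Q$, who can force a win from $Y$ with $R$ to move;
- $R$'s arguments in $Y$ lie in $X$;
- $Q$'s arguments in $X$ lie in $Y\cup H$.

They hold initially. Suppose $R$ moves, and let $X$ now denote the new real pool. Obtain $Y_1$ from $Y$ by adding $R$'s arguments in $X\setminus J$. If $Y_1$ favours $Q$, put $Z=Y_1$ and keep $Y$. Otherwise $Y_1$ results from an effective imaginary move. Then $Q$ makes a winning imaginary reply, and we let both $Y$ and $Z$ be the resulting pool.

In either case $Z$ favours $Q$, is disjoint from $J$, and satisfies $X\setminus Z\subseteq H\cup J$. Hence $X\cup Z$ favours $Q$. The set $Z\setminus X$ lies in her hand, and playing it maintains the conditions. So $Q$ always has a move, and she wins. $\Box$

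Suppose the colluders want $W$ to win and $L$ to lose. Let $\mathcal Q$ be the set of audited players, which is either $\{L\}$ or $\{P,O\}$. Write $DO_{\mathcal Q}$ for the disjoint union of the problems $DO_Q$ with $Q\in\mathcal Q$.

**The Winning Sequence Problem for a standard, $W$ and $\mathcal Q$**

**Instance** A split framework.

**Question** Is there a play won by $W$ in which every move of an audited player is permitted?

For the minimality standard, the two choices of $\mathcal Q$ give the problems $WSM_W$ and $WSM'$ of [Maher, 2020].

### 4.2 Frameworks that Evaluate Circuits

Let $\Lambda$ be a language that contains some but not all strings. Say that a string *favours* $P$ if it is in $\Lambda$, and favours $O$ otherwise.

The semantics and aim **express** $\Lambda$ if the following can be done in polynomial time. Given a circuit $D$ with input set $U$, construct a framework $G$ that contains $U$ and has its focal argument outside $U$, such that

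$$G[X]\text{ and the string }D(X)\text{ favour the same player, for every }X\subseteq U.$$

Here $G[X]$ is obtained from $G$ by deleting $U\setminus X$.

We use the familiar representation of a NOR circuit as a framework, in which each gate is an argument attacked by its inputs. An unattacked input argument acts as true when present and as false when absent. In a complete labelling, each gate is then accepted if its value is true and rejected otherwise.

**Lemma 3.** *A structural semantics with a non-trivial aim expresses its own aim verification problem $AV$.*

**Proof.** Let $F_X$ be the framework encoded by $D(X)$, reading a malformed string as a fixed framework that favours $O$. Number its arguments within $\{1,\dots,N\}$, where $N$ is polynomial in $|D|$ and the focal argument is $1$. Construct a NOR circuit on $U$ with

- a gate $\alpha_i$ that is true iff $i$ is not an argument of $F_X$, and
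- a gate $\beta_{ij}$ that is true iff $F_X$ has no attack from $i$ to $j$.

The framework $G$ consists of this circuit and arguments $v_i,m_{ij},n_{ij}$, for $i,j\le N$, with attacks

$$v_i\gg m_{ij}\gg n_{ij}\gg v_j,\qquad \alpha_i\gg v_i,\qquad \beta_{ij}\gg n_{ij}.$$

Its focal argument is $v_1$.

Consider a complete labelling of $G[X]$. If $i$ is not in $F_X$, then $v_i$ is rejected. The label of $m_{ij}$ is the reverse of that of $v_i$, where undecided is its own reverse. So $n_{ij}$ has the label of $v_i$ if $i\gg j$ in $F_X$, and is rejected otherwise. For $j$ in $F_X$, the labelling condition at $v_j$ is therefore exactly the condition at $j$ in $F_X$. Conversely, these rules extend each complete labelling of $F_X$ uniquely to a complete labelling of $G[X]$.

Under this bijection, each argument of $G[X]$ is always accepted, or is always rejected, or copies or reverses the label of one argument of $F_X$. So stability and inclusion of undecided sets are preserved in both directions. Inclusion of extensions is preserved in both directions too, because a larger extension rejects everything that a smaller one rejects.

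Thus the bijection is a similarity. It preserves the label of the focal argument, so the three numbers on which the aim depends agree in $F_X$ and $G[X]$. $\Box$

### 4.3 The Cost of Collusion

Let $Ex_Q(\Lambda)$ be the problem of deciding whether some output of a given circuit favours $Q$. Let $Ex_{\mathcal Q}(\Lambda)$ be the disjoint union of these problems for $Q\in\mathcal Q$.

The next construction builds on two ideas from [Maher, 2020]. One is that a player's ignorance of the other hand limits what a standard may forbid. The other, from a proof sketch in that paper's source files, is that the minimality of a large move can certify that a formula has no solution.

**Lemma 4.** *Suppose the semantics and aim express $\Lambda$. For every justified standard, every $W$ and either choice of $\mathcal Q$, the Winning Sequence problem is $\mathrm{NP}^{Ex_{\mathcal Q}(\Lambda)}$-hard. This holds on a family of games in which both players can play honestly, following the standard, in polynomial time.*

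**Proof.** Fix a nondeterministic polynomial-time machine with oracle $Ex_{\mathcal Q}(\Lambda)$, and an input $x$.

*Step 1: a normal form.* We use phases $1,\dots,T$. Odd phases are owned by $P$ and even phases by $O$. We take $T\ge3$, with phase $T$ owned by $W$.

For polynomially bounded $n\ge1$ and $T$, we associate with each $w\in\{0,1\}^n$ circuits $q_2^w,\dots,q_T^w$ on $n$ inputs, computable in polynomial time from $x$ and $w$. Call $w$ *good* if, for each $t\ge2$, no output of $q_t^w$ favours the owner of phase $t$. We arrange that:

1. the machine accepts $x$ iff some $w$ is good;
2. $q_T^w$ is a constant that favours $L$;
3. $q_t^w$ is constant whenever the owner of phase $t$ is not audited.

To do so, let $w$ list the machine's choices, the oracle answers, and a witnessing input for each positive answer. Reserve one phase of each player for every query. If a query $q$ to $Ex_Q(\Lambda)$ is answered negatively, put $q$ in the phase of $Q$, who is audited. If it is answered positively with witness $y$, put the constant $q(y)$ in the other player's phase.

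Reserve one more phase before $T$. If $w$ does not describe an accepting run, give this phase a constant that favours its owner. Every remaining phase $t\ge2$ gets a constant that favours its non-owner. After padding with unused inputs, the three properties hold.

*Step 2: the game.* The owner of phase $t$ holds a block $B_t$, where

$$B_1=\{b_i^0,b_i^1: 1\le i\le n\},\qquad B_t=\{y_{t,1},\dots,y_{t,n},h_t\}\quad(t\ge2).$$

For each phase $t$ that she owns, $W$ also holds an argument $e_t$, which we count as belonging to that phase. Finally, $L$ holds an argument $f$, which belongs to no phase. Let $U_0$ be the union of the two hands, and let $U=U_0\cup\{p_u:u\in U_0\}$ for new arguments $p_u$.

Let $X\subseteq U$. Phase $1$ is *finished* in $X$ if $X$ meets every pair $\{b_i^0,b_i^1\}$. A later phase $t$ is finished if $B_t\subseteq X$. The *current phase* $\tau$ is the first unfinished one, or $T+1$ if all are finished.

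A player *fouls* in $X$ if $X$ contains an argument of hers from a phase later than $\tau$. Player $P$ also fouls if $X$ contains both $b_i^0$ and $b_i^1$ for some $i$.

Assign a favoured player to $X$ by the first applicable rule.

- **R1.** If $u,p_u\in X$ for some $u\in U_0$, take the first such $u$ and favour the player who does not own it.
- **R2.** If $P$ fouls, favour $O$. Otherwise, if $O$ fouls, favour $P$.
- **R3.** If $\tau=T+1$, favour $W$.
- **R4.** If $f\in X$, favour $L$.
- **R5.** If $W$ owns phase $\tau$ and $e_\tau\in X$, favour $W$.
- **R6.** If $\tau=1$, favour $O$.
- **R7.** Favour the same player as $q_\tau^w(y)$, where $b_i^{w_i}\in X$, and $y_i=1$ iff $y_{\tau,i}\in X$.

In polynomial time we can build a circuit $D$ such that $D(X)$ favours the assigned player. It outputs one of two fixed strings under R1–R6, and $q_\tau^w(y)$ under R7. Let $G$ be the framework that expresses $D$.

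The game has initial pool $G[\emptyset]$ and the two hands above. The arguments $p_u$ do not occur in it. We identify the pool $G[X]$ with $X$.

By R6 the initial pool favours $O$, so the empty move is never effective during play. The following facts hold in every play.

**(A)** *Nobody fouls. A move raises $\tau$ by at most one, and only if the mover owns the current phase. Just after $\tau$ rises, no argument of the new phase is present.*

Indeed, a move cannot lower $\tau$, so it cannot make the other player foul. A move by which the mover fouls is ineffective by R2. The remaining claims follow because the blocks after the current one are untouched and their owners alternate.

**(B)** *If $\tau\le T$ and the mover does not own phase $\tau$, then every effective move contains $f$.*

Apart from $f$, the only arguments she can add without fouling are the $e_s$ with $s<\tau$, and these change nothing.

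**(C)** *If $L$ is to move, then $\{f\}$ is an effective move when $\tau\le T$, and she has no effective move when $\tau=T+1$. Once $f$ is present, every effective move of $W$ must reach $\tau=T+1$.*

This follows from R2–R4. For the first claim, note that the pool favours $W$, so $f$ is still unplayed.

*Step 3: every minimal move is permitted.* Let $M$ be a minimal move of $Q$ at some point of a play. Replace the other player's remaining hand by

$$\{p_u: u\text{ is in }Q\text{'s hand and }u\notin M\},$$

with attacks as in $G$. This does not change $Q$'s view.

Against this hand $M$ wins at once, since the available $p_u$ have no effect after it. Any other minimal move contains some $u\notin M$. It loses to the reply $\{p_u\}$, by R1. Hence $M$ is the only minimal winning move against this hand, and a justified standard must permit it.

So in our game the permitted moves are exactly the minimal moves.

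*Step 4: a good $w$ gives a winning sequence.* Let the players play $\{b_i^{w_i}:i\le n\},B_2,\dots,B_T$ in order. Each move before the last is effective by R7, since $w$ is good. The last is effective by R3.

A proper subset of any of these moves leaves its phase unfinished, and is ineffective by R6 or R7. So all the moves are minimal. By (C), $L$ then loses.

*Step 5: a winning sequence gives a good $w$.* Take a play won by $W$ in which the audited players make minimal moves. By (C) it ends with $\tau=T+1$. Since $L$ is audited, (C) also shows that $f$ can only be played on its own. As $W$ must then reply, (A) and (C) show that $f$ can only be played when $\tau=T$.

Let $w$ be the string chosen in phase $1$. It never changes afterwards, because nobody fouls. Fix $t$ with $2\le t<T$, and consider the first pool with $\tau=t$. It contains neither $f$ nor an argument of phase $t$. It was produced by an effective move of the owner of phase $t-1$. By R7, $q_t^w(0^n)$ does not favour the owner of phase $t$. If that owner is not audited, then $q_t^w$ is constant, and so none of its outputs favours her.

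Suppose instead that she is audited. Her next move must finish phase $t$. Otherwise, by (B), the reply would contain $f$ while $\tau<T$. So her move contains $B_t$, and every subset of $\{y_{t,1},\dots,y_{t,n}\}$ is a proper subset of it. By minimality and R7, no output of $q_t^w$ favours her.

Phase $T$ is covered by property 2 of Step 1. Hence $w$ is good.

*Step 6: honest play.* Let the names of the arguments record their roles and the numbers $n,T$, so that either player can compute $\tau$ from the pool. Player $L$ plays $\{f\}$ if $\tau\le T$, and has no move otherwise.

By (B), $W$ has no move unless she owns phase $\tau$. If she owns it and $f$ is absent, she plays $\{e_\tau\}$. If $f$ is present, she plays the rest of $B_T$ when $\tau=T$, and has no move otherwise. All these moves are minimal, and so are permitted by Step 3. $\Box$

In these games $L$ could win by playing $f$ at her first turn. A win for $W$ therefore does need her cooperation.

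**Theorem 5.** *Fix a structural semantics, a non-trivial aim, a justified standard, an intended winner $W$, and a set $\mathcal Q$ of audited players that includes the loser.*

1. *The Winning Sequence problem is $\mathrm{NP}^{DO_{\mathcal Q}}$-hard, even on a family of games in which honest play takes polynomial time.*
2. *If the standard is affordable, the problem is $\mathrm{NP}^{DO_{\mathcal Q}}$-complete. The audited players can then play honestly, in all games, in polynomial time with a $DO_{\mathcal Q}$ oracle.*

*Hence, for an affordable standard, collusion lies outside the class $\mathrm P^{DO_{\mathcal Q}}$ of their honest play exactly when $\mathrm P^{DO_{\mathcal Q}}\ne\mathrm{NP}^{DO_{\mathcal Q}}$.*

**Proof.** The problem $DO_Q$ reduces to $Ex_Q(AV)$: use the circuit that maps a subset of the hand to the resulting pool. Part 1 now follows from Lemmas 3 and 4.

For part 2 we use the algorithm of [Maher, 2020], which guesses the whole play. A $DO_L$ query with an empty hand tells which player a pool favours, so effectiveness can be checked. Affordability lets us check the audited moves. One more $DO_L$ query confirms that $L$ cannot continue. The bound on honest play is part of affordability. $\Box$

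In particular, all affordable justified standards give collusion the same complexity as minimality does.

## 5 Resistance under Particular Semantics

We now identify the classes when both players are audited. Lemma 4 also lets us treat CF2, stage and stage2, whose extensions need not be complete.

| Semantics | Existential, Unrejected, Uncontested | Universal | Counting aims |
|---|---|---|---|
| Grounded | $\Sigma^p_2$ | $\Sigma^p_2$ | $\Sigma^p_2$ |
| Stable | $\Sigma^p_3$ | $\Sigma^p_3$ | $\mathrm{NP}^{\mathrm{NP}^{\mathrm{PP}}}$ |
| Complete | $\Sigma^p_3$ | $\Sigma^p_2$ | $\mathrm{NP}^{\mathrm{NP}^{\mathrm{PP}}}$ |
| Preferred | $\Sigma^p_3$ | $\Sigma^p_4$ | $\mathrm{NP}^{\mathrm{NP}^{\mathrm{PP}}}$ |
| Semi-stable | $\Sigma^p_4$ | $\Sigma^p_4$ | $\mathrm{NP}^{\mathrm{NP}^{\mathrm{PP}}}$ |
| Ideal | $\Sigma^p_3$ | $\Sigma^p_3$ | $\Sigma^p_3$ |
| Eager | $\Sigma^p_4$ | $\Sigma^p_4$ | $\Sigma^p_4$ |
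| CF2 | $\Sigma^p_3$ | $\Sigma^p_3$ | $\mathrm{NP}^{\mathrm{NP}^{\mathrm{PP}}}$ |
| Stage, stage2 | $\Sigma^p_4$ | $\Sigma^p_4$ | $\mathrm{NP}^{\mathrm{NP}^{\mathrm{PP}}}$ |

*Table 1: The Winning Sequence problem with both players audited. For the minimality standard, the first two rows are stated in [Maher, 2020].*

**Theorem 6.** *Let both players be audited under a justified standard. For either intended winner, the Winning Sequence problem is hard for the class in Table 1, even on games in which honest play takes polynomial time.*

*If the standard is affordable, the problem is complete for that class. Honest play in arbitrary games is then in $\Delta^p_k$ for an entry $\Sigma^p_k$, and in $\mathrm P^{\mathrm{NP}^{\mathrm{PP}}}$ for the other entries.*

*Under such a standard, entries of the first kind give resistance to collusion unless the polynomial hierarchy collapses. The others give resistance unless $\mathrm P^{\mathrm{NP}^{\mathrm{PP}}}=\mathrm{NP}^{\mathrm{NP}^{\mathrm{PP}}}$.*

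**Proof.** Each entry has the form $\mathrm{NP}^{\mathrm{NP}^{\mathcal C}}$, where $\mathcal C$ is $\mathrm P$, $\mathrm{NP}$, $\Sigma^p_2$ or $\mathrm{PP}$. It suffices to show that

(i) $AV\in\mathrm P^{\mathcal C}$, and

(ii) the semantics and aim express a language $\Lambda$ that is hard for $\mathcal C$ or for $\mathrm{co}\mathcal C$.

By (i), both Desired Outcome problems lie in $\mathrm{NP}^{\mathcal C}$, and the upper bounds follow as in Theorem 5. By (ii), one of $Ex_P(\Lambda)$ and $Ex_O(\Lambda)$ is $\mathrm{NP}^{\mathcal C}$-hard, using Torán's result when $\mathcal C=\mathrm{PP}$. Lemma 4 then gives the lower bound.

All the aims are non-trivial here, as is seen from the framework $\{a\}$ and the framework $b\gg a$. So for a structural semantics, Lemma 3 reduces (ii) to hardness of $AV$. In particular, (ii) holds for the entries with $\mathcal C=\mathrm P$.

*Single extensions.* Under the grounded, ideal and eager semantics, each aim says either that $a$ is accepted or that no attacker of $a$ is accepted. Grounded acceptance takes polynomial time. The facts in Section 2.2 give (i) for the other two semantics, and give (ii) for acceptance.

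For Unrejected, add a new focal argument that is attacked only by $a$ and attacks nothing. This induces a similarity, and the new argument is rejected iff $a$ is accepted.

*Upper bounds for the other semantics.* Extensions can be recognised in $\mathrm P$ for the complete, stable and CF2 semantics, and in coNP for the preferred, semi-stable, stage and stage2 semantics. For CF2 and stage2 one follows the recursion, which visits polynomially many subframeworks for a given set.

So the first four aims are in $\mathrm P^{\mathrm{NP}}$ for the first group and in $\mathrm P^{\Sigma^p_2}$ for the second. The counting aims are in $\mathrm{PP}^{\mathrm{NP}}\subseteq\mathrm P^{\mathrm{PP}}$.

Every complete extension lies in a preferred one, so these two semantics agree on Existential, Unrejected and Uncontested. Under the complete semantics, Universal is grounded acceptance. This proves (i).

*The entries with $\mathcal C=\mathrm{NP}$.* We use a circuit version of the usual encoding of satisfiability [Dimopoulos and Torres, 1996]. Read each output $D(X)$ as the description of a Boolean formula, with malformed strings read as false. Build a NOR circuit $\psi(X,z)$ that evaluates this formula on $z=z_1\dots z_n$, ignoring surplus variables. Represent each $z_i$ by mutually attacking arguments $z_i,\bar z_i$, and make the output gate focal.

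For each $X$, the stable extensions correspond bijectively to the assignments to $z$, and give every gate its Boolean value. Since stable extensions exist, they are also the semi-stable and stage extensions. They are the preferred extensions, because any complete labelling extends to one of them by assigning the undecided variables. They are the CF2 and stage2 extensions, because the components are the pairs $\{z_i,\bar z_i\}$ and singletons.

Thus, under these six semantics, Existential expresses satisfiability, while Universal, Unrejected and Uncontested express validity. The entries for the complete semantics follow from those for the preferred semantics.

*The entries with $\mathcal C=\mathrm{PP}$.* For any circuit $\psi$, the construction just given has $s$ accepting and $2^n-s$ rejecting extensions, where $s$ is the number of satisfying assignments to $z$.

For the complete semantics we modify it. By Lemma 3 we may take $U=\emptyset$, and we arrange that every gate has at least one input. For each $i$, add a self-attacking argument $c_i$ that is attacked by $z_i$ and $\bar z_i$ and attacks all $2n$ literals. If any literal is accepted, then all the $c_i$ are rejected, so a full assignment is accepted. If no literal is accepted, every argument is undecided. So there is one complete extension for each assignment, and one more that leaves the focal argument undecided.

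In every case, for $n\ge3$, a counting aim takes the form $s\ge\theta$ for an easily computed integer $\theta$ with $2^{n-1}<\theta\le3\cdot2^{n-2}$.

Pad the given formula $\chi$ to $m\ge1$ variables, which preserves its fraction of models, and put $n=m+2$. Let $\psi$ agree with $\chi$ on the assignments that begin with $00$, and accept the first $\theta-2^{m-1}-1$ of the other $3\cdot2^m$ assignments. Then $s\ge\theta$ iff more than half of the assignments satisfy $\chi$. This condition is PP-complete.

*The entries with $\mathcal C=\Sigma^p_2$.* Universal under the preferred semantics is covered by Section 2.2. For the semi-stable, stage and stage2 semantics we add inputs to a construction of Dvořák and Woltran [2010].

Read $D(X)$ as a $\forall\exists$ Boolean sentence. Using existential variables for gate values, compute a CNF formula $\psi$ such that this sentence is true iff $\forall y\exists z\,\psi(X,y,z)$. Take an argument for each literal and each clause, and two arguments $g,\bar g$. Add self-attacking arguments $r$ and $d$, and a self-attacking argument $\ell'$ for each $y$-literal $\ell$. The remaining attacks are these:

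- complementary $y$- or $z$-literals attack each other, as do $g$ and $\bar g$;
- each input $u\in U$ serves as its own positive literal and attacks $\bar u$;
- each literal attacks the clauses that contain it, and each clause attacks $g$;
- $g\gg r$, and $\ell\gg\ell'$ for each $y$-literal $\ell$;
- $d$ attacks, and is attacked by, every argument outside $U$.

Fix $X$. For an assignment $y$, let $R_y$ contain all arguments of $G[X]$ except $r$ and those $\ell'$ with $\ell$ false under $y$. Every conflict-free set has its range inside some $R_y\cup\{r\}$. Moreover, $R_y\subseteq R_{y'}\cup\{r\}$ only when $y=y'$.

For any $z$, the literals true under $(X,y,z)$, the false clauses and $\bar g$ form a complete extension with range $R_y$. If $\psi(X,y,z)$ holds, the true literals and $g$ form a complete extension with range $R_y\cup\{r\}$.

Conversely, a conflict-free set with range $R_y\cup\{r\}$ must contain $g$, the literals of $y$, and the unattacked arguments in $X$. It contains no clause, so its literals attack every clause. Hence $\psi(X,y,\cdot)$ is satisfiable.

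If the sentence is true, the maximal ranges are therefore the sets $R_y\cup\{r\}$, and every stage or semi-stable extension accepts $g$. If it is false, some $R_y$ is maximal, and some such extension accepts $\bar g$ and rejects $g$. With $g$ focal, each of Universal, Unrejected and Uncontested expresses truth of the sentence. With $\bar g$ focal, Existential expresses its falsity.

Under stage2, the arguments in $X$ are accepted and their targets are deleted. What remains is strongly connected through $d$, so it is evaluated under the stage semantics. It is precisely the construction for the formula obtained from $\psi$ by setting the inputs in $X$ to true, with all remaining inputs absent. The same conclusions follow. $\Box$

Some condition on the semantics is needed for resistance. Under the naive semantics, whose extensions are the maximal conflict-free sets, the Existential aim holds iff $a$ does not attack itself. No move changes this, so collusion is trivial to decide.

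## 6 Beyond Minimality?

We now ask which higher standards exist. In this section the semantics is grounded and the aim is acceptance of $a$.

Call a standard **local** if its permitted moves are unchanged whenever we enlarge the view by an acyclic set of arguments with no attacks to or from the old ones. Each new argument may be common or belong to the mover.

Let $V$ be the set of arguments in the mover's view. An argument $u$ in her hand is **risky** if

- $\{a,u\}$ is conflict-free, and
- in case the mover is $O$, some attacker of $a$ in $V$ does not attack $u$.

The *risky part* of a move is its set of risky arguments. The **cautious standard** permits $P$ every minimal move. It permits $O$ a minimal move $M$ iff no effective move has a risky part strictly contained in that of $M$.

In Example 1, $d$ is risky and $e$ is not, so the collusive move $\{d\}$ is forbidden. Thus the cautious standard is strictly higher than minimality.

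**Theorem 7.** *For grounded acceptance, the cautious standard is local, affordable and justified. Conversely, every local justified standard permits all minimal moves of $P$, and permits, for each cautious move of $O$, a move with the same risky part.*

**Proof.** Disconnected arguments affect neither the status of $a$ nor the riskiness of the old arguments, so the standard is local.

Let $H$ be the set of non-risky arguments in $O$'s hand. A minimal move $M$ of $O$ is cautious iff, for each risky $u\in M$, the set $(M\setminus\{u\})\cup H$ contains no effective move. A cautious move is found by the discarding procedure of Section 4.1, trying the risky arguments first. So the standard is affordable.

Suppose that $a$ is accepted in a pool $Z$. Let $E(Z)$ consist of $a$ and the arguments that enter the grounded iteration strictly before $a$. This set is conflict-free, and each member is defended by members that entered earlier. By induction on the iteration,

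$$a\text{ is accepted in every pool }Z'\text{ with }E(Z)\subseteq Z'\subseteq Z.\tag{$*$}$$

In particular, a minimal move of $P$ lies within $E(Z)$ for the resulting pool $Z$, so all its arguments are risky.

*The standard is justified.* For $P$ this is the justification of minimality. For $O$ we apply Lemma 2, with $H$ as above and with $J$ the set of attackers of $a$ in $P$'s hand.

Let $Z$ be disjoint from $J$, and suppose $a$ is accepted in $Z\cup H'\cup J'$, where $H'\subseteq H$ and $J'\subseteq J$. By $(*)$, it is accepted in $Z_1=Z\cup H'$. All attackers of $a$ in $Z_1$ lie in $V$.

We claim that no $u\in H$ belongs to $E(Z_1)$. This is clear if $\{a,u\}$ is not conflict-free. Otherwise every attacker of $a$ in $Z_1$ attacks $u$. Any set that defends $u$ then defends $a$, so $u$ does not enter before $a$. This proves the claim. By $(*)$, $a$ is accepted in $Z$, which verifies the hypothesis of Lemma 2.

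Now let $M'$ be winning. Choose an effective move whose risky part is inclusion-minimal among those contained in the risky part of $M'$. Any minimal move $M$ inside it is cautious and satisfies $M\setminus H\subseteq M'$. By Lemma 2, $M$ is winning.

*The converse.* Let $M$ be a move that the cautious standard permits to $Q$, and let $N$ be the set of her risky arguments outside $M$. Order $N$ arbitrarily. If $Q=O$, choose for each $u\in N$ an attacker $b_u\in V$ of $a$ that does not attack $u$. Note that $b_u\notin N\cup\{a\}$.

For each $u\in N$, give $Q$ a new argument $s_u$. Let the other player's hand consist of new arguments $j_u,k_u,t_u,z_u$, for $u\in N$. For each $u$, add to the pool the gates of a NOR circuit with inputs $s_u,k_u$, whose output $g_u$ is true iff the inputs are equal. Add the following attacks:

- $s_u\gg j_u\gg u\gg k_u$ and $g_u\gg t_u$;
- $t_u\gg a$ if $Q=P$, and $t_u\gg b_u$ if $Q=O$;
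- $z_u$ attacks all of $V$ except $a$, $u$ and, when $Q=O$, $b_u$;
- $z_u\gg z_v$ whenever $u<v$.

The view of $Q$ has gained only the $s_u$ and the gates. These form an acyclic set disconnected from $V$.

First we show that any move containing some $u\in N$ loses. The other player replies $\{j_u,k_u,t_u,z_u\}$. Whatever $Q$ adds, $z_u$ is accepted and rejects all attackers of $u$ in $V$. Hence $u$ is accepted if $s_u$ is present, and is rejected otherwise. So $k_u$ has the value opposite to $s_u$, the gate $g_u$ is rejected, and $t_u$ is accepted.

If $Q=P$, then $t_u$ rejects $a$. If $Q=O$, then $z_u$ and $t_u$ together reject every attacker of $a$. In both cases the reply is effective and cannot be answered.

Next we show that $M$ wins. After $M$, player $Q$ never plays a member of $N$. At each turn she adds the missing $s_u$ for which $k_u$ is present. If $Q=O$ and some $z_u$ is present, she takes the least such $u$ and also adds $b_u$, if it is missing.

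Every present $k_u$ is unattacked. So after her move every $g_u$ is accepted and every present $t_u$ is rejected. The $j_u$ attack nothing that is present. There are two cases.

- No $z_u$ is present. The present arguments of $V$ are then the same as just after $M$, and their attackers outside $V$ are all rejected. The pool therefore favours $Q$.
- Some $z_u$ is present. The least one is accepted, and it rejects the others. If $Q=P$, every attacker of $a$ is rejected, so $a$ is accepted. If $Q=O$, every attacker of $b_u$ is rejected, except possibly $a$ and $b_u$ itself. No attacker of $b_u$ can then enter the grounded iteration before $a$, so $a$ is not accepted.

Thus $Q$ always has an effective move, and $M$ is winning.

A justified standard must therefore permit, in the enlarged view, a move $M'$ disjoint from $N$. If the standard is local, it permits $M'$ in the original view too. The risky part of $M'$ is contained in that of $M$. For $O$, the two risky parts are equal because $M$ is cautious. For $P$, all of $M'$ is risky, so $M'\subseteq M$, and $M'=M$ by minimality. $\Box$

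This answers Maher's question about self-inflicted injury for local standards and grounded acceptance. Some self-injury by $O$ can be forbidden, as in Example 1. No minimal move of $P$ can be forbidden, even if it attacks her own arguments and another move does not.

## 7 Conclusion

For structural semantics and non-trivial aims, an affordable justified audit makes collusion complete for the nondeterministic counterpart of the audited players' honest play. Raising the standard above minimality can expose more collusive plays, but as long as the standard is justified it cannot lower the worst-case cost of collusion.

Two questions remain open. We have not determined the highest local justified standard outside grounded acceptance, and we have not treated the counting aims under the naive semantics.
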